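\documentclass[a4paper,12pt]{article}
\usepackage{amsthm,amsmath,amssymb,booktabs,enumitem}
\usepackage[top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\DeclareMathOperator{\tr}{\bf tr}
\DeclareMathOperator{\E}{\bf E}
\newcommand{\bC}{\boldsymbol{C}}
\newcommand{\bG}{\boldsymbol{G}}
\newcommand{\bI}{\boldsymbol{I}}
\newcommand{\bM}{\boldsymbol{M}}
\newcommand{\bP}{\boldsymbol{P}}
\newcommand{\bR}{\boldsymbol{R}}
\newcommand{\bS}{\boldsymbol{S}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bGamma}{\boldsymbol{\Gamma}}
\newcommand{\bTheta}{\boldsymbol{\Theta}}
\newcommand{\bOmega}{\boldsymbol{\Omega}}
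\newcommand{\bPsi}{\boldsymbol{\Psi}}
\newcommand{\bPi}{\boldsymbol{\Pi}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cZ}{\mathcal{Z}}

\title{Learning Sparse Regression Fits and Covariate-adjusted Partial Correlation Networks under Arbitrary Collinearity with CHORD}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pseudolikelihood methods learn a partial correlation network one sparse regression at a time, and their guarantees deteriorate when the regressors are nearly collinear. Best subset search has no such weakness, but takes about $p^k$ steps for $k$ active variables out of $p$. We show that, for every fixed $k\ge2$, nearly the same accuracy is attainable in polynomial time with an exponent independent of $k$. For an arbitrary $n\times p$ design and Gaussian noise of unknown variance $\sigma^2$, our estimator has in-sample prediction error of order $\sigma^2n^{-1}\log^2(np)\exp\{C_k(\log\log p)^{k-1}\}$, once $n$ is large enough for this to be below $\sigma^2$. It uses $O_k(p^4n^3)$ real-number operations, up to logarithmic factors. An upper bound on the signal size is required, but affects only those factors. The main tool is a deterministic construction of $O_k(np^{3/2})$ directions such that every $k$-sparse combination of the columns is correlated with one of them. We apply it to Gaussian networks adjusted for arbitrary covariates. Any node with at most $k$ direct predictors has its neighborhood recovered from $\rho_{\min}^{-2}\log^2(np)\exp\{C_k(\log\log p)^{k-1}\}$ samples, where $\rho_{\min}$ is its weakest partial correlation. The rest of the network may be dense and arbitrarily ill-conditioned.
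\end{abstract}

\section{Introduction}\label{sec:intro}
Multi-omic studies measure hundreds of thousands of features on a few hundred subjects. The liver cancer data analyzed by Lee et al.~\cite{accord}, for example, contain 15,598 mRNAs and 269,396 methylation probes for 365 patients. The object of interest there is the network of partial correlations among genes after adjustment for methylation. Nearby probes tend to move together, so the adjustment is a regression on a highly redundant set of variables.

The ACCORD estimator of \cite{accord} makes such an analysis feasible by an asymmetric reparameterization of the precision matrix, under which the objective separates into one sparse regression per node. The guarantees for ACCORD, like those for the graphical lasso \cite{ravikumar} and for other nodewise methods \cite{jankova}, require the covariance matrix to be well conditioned in some sense. Hein\"avaara et al.~\cite{heinavaara} found that the irrepresentability condition of the graphical lasso essentially never holds in models derived from tumor expression data with twenty or more genes. They also showed that several $\ell_1$ methods break down under near-linear dependence.

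Collinearity is not a statistical obstacle. Best subset regression has in-sample error $O(\sigma^2k\log p/n)$ for every design \cite{raskutti}. Likewise, a Gaussian graph of degree $k$ can be recovered from $O(k\rho_{\min}^{-2}\log p)$ samples at any condition number \cite{misra}. Both procedures enumerate supports, at a cost of $p^{\Omega(k)}$.

Faster methods are known under structural assumptions. Kelner, Koehler, Meka and Moitra \cite{kkmm} treat attractive and walk-summable models, and leave open whether general sparse models are hard to learn from few samples. Kelner, Koehler, Meka and Rohatgi \cite{kkmr} treat Gaussian designs with a known covariance that has few outlying eigenvalues. For an arbitrary covariance they improve on exhaustive search by a polynomial factor, with an exponent that still grows with $k$. Conditioning assumptions can also be avoided if one observes a Glauber trajectory instead of independent samples \cite{shen}. In the other direction, there are hardness results for procedures that must return a sparse vector \cite{zwj14,gupte,lin}, and lower bounds for coordinate-separable penalties \cite{zwj17}.

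To our knowledge, therefore, no published method approaches the best subset rate on all designs in time $p^{O(1)}$ with an exponent independent of $k$. We give such a method, called CHORD, for Cell-Hierarchy ORthogonalized Dictionary. For fixed $k\ge2$ and Gaussian noise, its in-sample error exceeds the best subset rate by a factor of at most
\[
\log^2(np)\,\exp\{C_k(\log\log p)^{k-1}\}.
\]
The design is an arbitrary fixed matrix. It need not come from a graphical model, or from any distribution. The fitted values are not a sparse combination of the columns, so the negative results above do not apply.

Because the guarantee concerns one regression at a time, it suits the row-wise structure of ACCORD. We obtain estimates of partial correlations and a selection rule for each node with at most $k$ direct predictors. Its neighbors may be hubs, the remaining graph may be dense, and the covariates are unrestricted. The contribution is theoretical: the constants grow very quickly with $k$, and we do not propose CHORD as a practical substitute for ACCORD.

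The paper proceeds as follows. Section~\ref{sec:challenges} isolates the difficulty caused by collinearity. Section~\ref{sec:alg} presents the CHORD loss, the dictionary and the estimator. Section~\ref{sec:stat} gives the statistical guarantees, and Section~\ref{sec:disc} discusses their limits. All proofs are in the Supplementary Materials.

\section{Challenges}\label{sec:challenges}
Let $\bTheta^*$ be a precision matrix with diagonal part $\bTheta^*_D$, and let $\bS$ be the sample covariance matrix. ACCORD estimates $\bOmega^*=\bTheta_D^{*-1/2}\bTheta^*$ by minimizing
\begin{equation}\label{eq:accord}
-\log\det\bOmega_D+(1/2)\tr(\bOmega^T\bOmega\bS)+\lambda\|\bOmega\|_1 .
\end{equation}
The error bounds in \cite[Theorems 4.1 and 4.2]{accord} are proportional to $\kappa_{\Omega^*}=\max_i\sum_j|\omega^*_{ij}|$. They also require a lower bound on the spectrum of the covariance, or an irrepresentability condition.

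The quantity $\kappa_{\Omega^*}$ can be large in a very simple model. Let $X_1,Z,Z'$ be independent standard normal variables, and put $X_2=X_1+\varepsilon Z$ and $X_3=Z+Z'$. The third row of $\bOmega^*$ is $(1/\varepsilon,-1/\varepsilon,1)$. The partial correlation of $X_2$ and $X_3$ is $1/\sqrt2$, yet $X_3$ has marginal correlation at most $\varepsilon$ with each of its neighbors. The signal lies in the small difference of two large vectors.

The remedy in this example is to add $X_2-X_1$ as a feature. In general, following the feature adaptation framework of \cite{kkmr}, one wants a \emph{dictionary} of unit vectors such that every $k$-sparse combination of the columns is correlated with one of them. Adding every combination in which cancellation occurs does not work. There may be $p^{\Omega(k)}$ of these, and finding even one is a $k$-SUM problem. Cancellations can also be nested, as when two differences of near-duplicates nearly cancel each other.

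Our approach rests on a dichotomy. If several vectors nearly cancel, then two of them are correlated. When such correlation is common among the candidates, it comes from a shared low-dimensional component, which can be split off. When it is rare, it allows the candidates to be divided into much smaller groups. The main task is to carry out both steps for all subsets of the $k$ positions at once, without letting the dimension of the shared components depend on the condition number.

\section{The CHORD Dictionary and Estimator}\label{sec:alg}
Throughout, $k\ge2$ is fixed, $p\ge16$, and $\|\cdot\|$ is the Euclidean norm. The symbols $C_k$ and $O_k(\cdot)$ denote constants that depend only on $k$ and may change from line to line. We count as one operation each arithmetic operation, comparison or square root on real numbers, each reading of a binary exponent, and each standard normal draw.

\subsection{CHORD loss}\label{sec:loss}
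Let $a_1,\dots,a_p\in\R^n$ have norm at most one, and let $\tau\ge1$. An \emph{item} is a pair $(j,x)\in[k]\times[p]$, read as ``column $x$ in position $j$ of the support.''

A \emph{cell system} consists of a partition $\cZ_A$ of $A\times[p]$ for each nonempty $A\subseteq[k]$, with two requirements. Each $\cZ_{\{j\}}$ consists of singletons, and for $A\subset B$ every part of $\cZ_A$ lies in a part of $\cZ_B$. The parts of $\cZ_A$ are the \emph{cells} of \emph{type} $A$ and \emph{level} $|A|$. Cells of different types are regarded as distinct. We write $v<z$ if $v\subseteq z$ and the type of $v$ is a proper subset of the type of $z$.

A tuple $x\in[p]^k$ is \emph{compatible} with the system if, for each $A$, the items $(j,x_j)$, $j\in A$, lie in one cell $z_A(x)\in\cZ_A$. The \emph{trivial} system has a single cell of each type of level at least two. Every tuple is compatible with it.

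Each cell $v$ carries an $n\times n$ matrix $\bPsi_v\succeq0$. For the level-one cell $\{(j,x)\}$ we fix $\bPsi_v=\tau a_xa_x^T$. The other matrices are free, and describe the components shared within a cell. Define
\begin{equation}\label{eq:defs}
\bC_v=\bI+\sum_{z>v}\bPsi_z,\quad
\bM_v=\bC_v+\bPsi_v,\quad
\bR_v=\bC_v^{-1}-\bM_v^{-1},\quad
d_v=\tr(\bPsi_v\bM_v^{-1}).
\end{equation}
One may think of $\bR_v$ as a soft projection onto the part of $\bPsi_v$ left unexplained by the cells above $v$, and of $d_v$ as its dimension.

Given weights $1=\alpha_1\ge\dots\ge\alpha_k>0$, put $m_v=\alpha_h|v|$ for a cell of level $h$. The CHORD loss is
\begin{equation}\label{eq:loss}
\Phi=\sum_v m_v\,\{\log\det\bM_v-\log\det\bC_v\}\ \ge0 .
\end{equation}
Its level-one terms are $\log(1+\tau a_x^T\bC_v^{-1}a_x)$. These are logarithms of penalized residual sums of squares, much as a row of the ACCORD loss becomes a logarithm of a residual sum of squares when $\omega_{ii}$ is profiled out. The loss is also a hierarchical relative of the potentials behind Tyler's scatter estimator and the Forster transform \cite{tyler,forster,hardt}.

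For a compatible tuple $x$, abbreviate $\bR_A=\bR_{z_A(x)}$, and similarly for the other matrices. Two sets are \emph{incomparable} if neither contains the other. We say that $x$ has a \emph{conflict} at an incomparable pair $(A,B)$ if
\begin{equation}\label{eq:conflict}
\tr(\bM_{A\cup B}\bR_A\bM_{A\cup B}\bR_B)\ge4^{-k-1}.
\end{equation}
In the absence of conflicts, the matrices $\bR_A$ detect a combination of the columns in $x$ even when those columns nearly cancel.

\begin{theorem}\label{thm:decomp}
Let $x$ be compatible and have no conflict. If $y=\sum_{j=1}^kw_ja_{x_j}$ and $\|w\|^2\le\tau\|y\|^2$, then
\[
\sum_{\emptyset\ne A\subseteq[k]}y^T\bR_Ay\ \ge\ \|y\|^2/4 .
\]
\end{theorem}

The proof splits $y$ into nearly orthogonal pieces indexed by subsets of $[k]$, in the spirit of the Efron--Stein decomposition \cite{efron}.

\subsection{Balancing algorithm}\label{sec:balance}
We do not need to minimize \eqref{eq:loss}. An approximate stationary point is enough. Set
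\begin{equation}\label{eq:s}
s_h=2^{(k+2)(h-1)}/\alpha_h,\qquad h=1,\dots,k,
\end{equation}
so that $1=s_1\le\dots\le s_k$. Call $(\bPsi_v)$ \emph{balanced} if
\begin{align}
\sum_{v<z}m_v\bR_v&\preceq2m_z\bM_z^{-1}&&\text{for every cell $z$ of level at least two,}\label{eq:iso}\\
d_v&\le s_h&&\text{for every $h$ and every cell $v$ of level $h$.}\label{eq:dim}
\end{align}
Condition \eqref{eq:iso} makes conflicts rare within each cell. Condition \eqref{eq:dim} keeps the shared components low-dimensional.

\begin{algorithm}[t]
\caption{Balancing a cell system}\label{alg:balance}
\begin{algorithmic}
\State Set $\bPsi_z\gets0$ for all cells of level at least two.
\While{$(\bPsi_v)$ is not balanced}
\If{\eqref{eq:dim} fails}
\State Take a violating cell $z$ of lowest level and set $\bPsi_z\gets\bPsi_z/2$.
\Else
\State Find $z$ and $g$ with $g^T\bM_z^{-1}g=1$ and $\sum_{v<z}m_vg^T\bR_vg>2m_z$.
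\State Set $\bPsi_z\gets\bPsi_z+gg^T$.
\EndIf
\EndWhile
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:balance}
For every cell system, Algorithm~\ref{alg:balance} stops after at most $4kp\log(1+\tau)/\alpha_k$ updates. Each update takes $O_k(pn^3)$ operations.
\end{theorem}

The parameter $\tau$, which measures how much cancellation is tolerated, appears only in the number of updates. It does not appear in \eqref{eq:iso} or \eqref{eq:dim}.

\subsection{Refinement and the dictionary}\label{sec:dict}
A tuple with a conflict will be moved into a much smaller cell. As the tuple is unknown, we need a short list of refinements that serves all conflicts. Put
\begin{equation}\label{eq:params}
N=2kp,\qquad \ell=\log_2N,\qquad \epsilon=2^{-k-2},\qquad Q=2\cdot4^k\ell .
\end{equation}

\begin{lemma}[Covering rare correlations]\label{lem:cover}
For $0<\eta\le1/2$ there is an explicit $\delta(\eta)\in(0,1)$ with
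\begin{equation}\label{eq:deltabound}
\log\{1/\delta(\eta)\}\le C_k\log\log p\cdot\log(1/\eta)
\end{equation}
and the following property. Let $V$ be a finite set with weights $\nu_v\ge1/N$ and $\nu(V)\le1$. Let $f_v\in\R^{n^2}$, $v\in V$, have norms at most one and nonnegative inner products, and suppose that
\[
\sum_{v'\in V}\nu_{v'}\langle f_v,f_{v'}\rangle\le\delta(\eta)\qquad\text{for all }v\in V .
\]
Then there are families $\cF_{r,i}$, possibly empty, indexed by integers $2\le r\le\ell$ and $1\le i\le2^{\epsilon r}/Q$, such that:
\begin{enumerate}[label=(\alph*)]
\item each $\cF_{r,i}$ consists of disjoint subsets of $V$ of weight at most $2^{-r}$;
\item every pair $v\ne v'$ with $\langle f_v,f_{v'}\rangle\ge\eta$ lies in a member of some $\cF_{r,i}$.
\end{enumerate}
The families can be found in $O_k(|V|^3n^2N^\epsilon\log\ell)$ operations.
\end{lemma}

Thus shrinking by a factor $2^r$ costs fewer than $2^{\epsilon r}$ alternatives. The lemma is a variant of the argument of Arora, Barak and Steurer \cite{abs} that many large eigenvalues force a small non-expanding set. The factor $\log\log p$ arises as it does in hypercontractive bounds on mixing times \cite{dsc}.

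We can now fix the weights. For $h=2,\dots,k$, recursively set
\begin{equation}\label{eq:weights}
\eta_h=4^{-k-1}/s_{h-1},\qquad\alpha_h=\delta(\eta_h)\,\alpha_{h-1},
\end{equation}
with $s_h$ given by \eqref{eq:s}.

Consider a balanced system and an incomparable pair $(A,B)$. Let $U=A\cup B$ and $h=|U|$. For each $z\in\cZ_U$, write $\bM_z=\bG_z^T\bG_z$ with $\bG_z$ square, and apply Lemma~\ref{lem:cover} with $\eta=\eta_h$ and
\begin{equation}\label{eq:finger}
V=\{v<z:\ v\text{ has type }A\text{ or }B\},\qquad
\nu_v=\frac{|v|}{2|z|},\qquad
f_v=\frac{\bG_z\bR_v\bG_z^T}{\sqrt{s_{h-1}}}.
\end{equation}
The hypotheses of the lemma are verified in Section~\ref{sec:pf-dict}. An item $(j,x)\in z$ is \emph{represented} by its cell of type $A$ if $j\in A$, and by its cell of type $B$ otherwise.

The \emph{child} indexed by $(A,B,r,i)$ is the following cell system. Split each $z\in\cZ_U$ into one part for every $F$ in its family $\cF_{r,i}$, consisting of the items represented in $F$, and one part for the remaining items. Then split the cells of all types contained in $U$ along these parts. Cells of other types are unchanged.

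\begin{algorithm}[t]
\caption{CHORD dictionary}\label{alg:dict}
\begin{algorithmic}
\State \textbf{Input}: $a_1,\dots,a_p$ and $\tau$.
\State Grow a tree of cell systems from the trivial one. At each node:
\State \quad (i) run Algorithm~\ref{alg:balance};
\State \quad (ii) write each $\bR_v$ as a sum of at most $n$ terms $gg^T$, and record each $g/\|g\|$;
\State \quad (iii) create every child for which the sum of the indices $r$ on its path from the root is at most $2^{k+1}\ell$.
\State \textbf{Output}: the set $\cD$ of recorded vectors.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:dict}
Let $L=2^{k+2}s_k$. Then $L\le\exp\{C_k(\log\log p)^{k-1}\}$. For any $a_1,\dots,a_p\in\R^n$ of norm at most one and any $\tau\ge1$, Algorithm~\ref{alg:dict} returns at most $2^kN^{3/2}n$ unit vectors, deterministically, in $O_k(p^{3.6}n^3\log2\tau)$ operations. For every $k$-sparse $w\in\R^p$ such that $y=\sum_xw_xa_x$ satisfies $\|w\|^2\le\tau\|y\|^2$,
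\[
\max_{u\in\cD}\ \langle u,y\rangle^2\ \ge\ \|y\|^2/L .
\]
\end{theorem}

\begin{remark}
Neither $L$ nor the size of $\cD$ depends on $\tau$. Any vector in the span of $k$ columns is a combination of at most $k$ linearly independent ones. Hence a sufficiently large $\tau$ gives the conclusion for all $k$-sparse combinations.
\end{remark}

\subsection{The estimator}\label{sec:est}
Consider a response $Y\in\R^n$ and a design $\bX$ with columns $X_j$. Put $a_j=X_j/\|X_j\|$, with $a_j=0$ for a zero column. The estimator takes a parameter $K\ge2$ and uses $\tau=K^2n$.

For $\tilde Y,m\in\R^n$, let $\bP$ be the orthogonal projection onto their span. Let $\cD(\tilde Y,m)$ consist of the dictionary of the vectors $(\bI-\bP)a_j$, each element multiplied by $\bI-\bP$; an orthonormal basis of the range of $\bP$; the negatives of all these; and the zero vector. Its elements have norm at most one, and there are at most $D=2^{k+2}N^{3/2}n$ of them. Set
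\begin{equation}\label{eq:Delta}
T=\lceil4L\log4n\rceil,\qquad
\lambda^2=2(T+1)\log D+10\log p,\qquad
\Delta=8\lambda\sqrt{2L},
\end{equation}
and $\varrho_t=2\sqrt n\,\{1-1/(4L)\}^{t/2}$. By Theorem~\ref{thm:dict},
\begin{equation}\label{eq:Deltabound}
\Delta^2\le\log^2(np)\exp\{C_k(\log\log p)^{k-1}\}.
\end{equation}

\begin{algorithm}[t]
\caption{CHORD regression}\label{alg:reg}
\begin{algorithmic}
\State \textbf{Input}: $\bX$, $Y$ and $K$.
\State Draw $\zeta\sim N(0,\bI)$. Let $c_0$ be the least integer power of two with $c_0\ge4\|Y\|/\sqrt n$.
\For{$c=2^{-i}c_0$, $i=0,1,\dots,\lceil\log_216K\rceil$}
\State $\tilde Y\gets Y+c\zeta$, \ $m\gets0$
\For{$t=0,1,\dots$ as long as $\varrho_t>\Delta$}
\State Replace $m$ by the point of $m+(\varrho_t/\sqrt{8L})\,\cD(\tilde Y,m)$ nearest to $\zeta$.
\EndFor
\State $\hat q\gets\langle m,\zeta\rangle/\|\zeta\|^2$
\State If $0<\hat q\le0.6$, \textbf{return} $\hat\xi=c(m/\hat q-\zeta)$.
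\EndFor
\State \textbf{return} $\hat\xi=0$.
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:reg} returns an estimated residual $\hat\xi$, and the fitted values are $Y-\hat\xi$. It adds known noise to the response and then regresses that noise on the design and the perturbed response. This auxiliary regression has a signal of norm $O(\sqrt n)$, however large the original signal is. The device is related to denoising score matching \cite{vincent}. Rebuilding the dictionary around the current fit adapts the boosting step of \cite{kkmr}.

\section{Statistical Properties}\label{sec:stat}
\subsection{Estimation error bounds}
\begin{theorem}\label{thm:reg}
Let $\bX\in\R^{n\times p}$ be any fixed matrix. Let $Y=\bX\beta^*+\xi$, where $\beta^*$ is $k$-sparse and $\xi\sim N(0,\sigma^2\bI)$ with $\sigma>0$ unknown. Suppose that $n\ge400\Delta^2$ and that $K\ge2$ satisfies
\begin{equation}\label{eq:K}
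\sum_j|\beta_j^*|\,\|X_j\|\le K\sigma\sqrt n .
\end{equation}
Then, with probability at least $1-p^{-4}$, Algorithm~\ref{alg:reg} gives $\|\hat\xi-\xi\|\le420\sigma\Delta$. In particular,
\[
\frac1n\|(Y-\hat\xi)-\bX\beta^*\|^2\ \le\ \frac{\sigma^2}{n}\log^2(np)\exp\{C_k(\log\log p)^{k-1}\}.
\]
On every input, the algorithm takes $O_k(p^4n^3\log^3(nK))$ operations.
\end{theorem}

\begin{remark}
The error bound and the sample size do not involve $K$, which may be exponential in $p$ while the operation count remains polynomial. When $n<400\Delta^2$, the trivial fit $Y$ already has expected error of the stated order.
\end{remark}

\subsection{Partial correlations and edge selection}
Let the first $p_0\le p$ variables be responses, such as expression levels, and the others covariates, such as methylation levels. We use the conditional Gaussian graphical model \cite{sohn}. The covariate vectors $x^{(1)},\dots,x^{(n)}$ are arbitrary and fixed. The response vectors are independent, with distributions
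\begin{equation}\label{eq:model}
N\big(-\bTheta^{*-1}\bGamma^*x^{(t)},\ \bTheta^{*-1}\big),\qquad t=1,\dots,n,
\end{equation}
where $\bTheta^*\succ0$ and $\bGamma^*\in\R^{p_0\times(p-p_0)}$. The adjusted partial correlations are $\rho^*_{ij}=-\theta^*_{ij}/\sqrt{\theta^*_{ii}\theta^*_{jj}}$. The case $p_0=p$ is the usual Gaussian graphical model.

Let $\bX$ hold all $p$ columns, and extend the ACCORD parameter to $\bOmega^*=\bTheta_D^{*-1/2}[\bTheta^*,\bGamma^*]$. Let $\mathcal I\subseteq[p_0]$ be any set of rows of $\bOmega^*$ that each have at most $k$ nonzero off-diagonal entries. Nothing is assumed about the other rows. Let $\bar\kappa\ge1$ be a known number with
\begin{equation}\label{eq:kappa}
\sum_{j\ne i}|\omega^*_{ij}|\,(\E\|X_j\|^2/n)^{1/2}\le\bar\kappa,\qquad i\in\mathcal I .
\end{equation}
With unit variances and no covariates, any $\bar\kappa\ge\kappa_{\Omega^*}$ will do.

Run Algorithm~\ref{alg:reg} with $K=p^4\bar\kappa$ and response $X_i$. Write $\hat\xi_i$ for the output when column $i$ of the design is set to zero, and $\hat\xi_{i\setminus j}$ for the output when columns $i$ and $j$ are set to zero. With $r_n=420\Delta/\sqrt n$, define
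\[
\hat\rho_{ij}=-\frac{\langle\hat\xi_i,\hat\xi_j\rangle}{\|\hat\xi_i\|\,\|\hat\xi_j\|},
\qquad
\hat{\mathcal N}_i=\big\{j\in[p_0]\setminus\{i\}:\ \|\hat\xi_{i\setminus j}-\hat\xi_i\|>3r_n\|\hat\xi_i\|\big\}.
\]
The selection rule asks whether the residual of node $i$ can be reproduced without column $j$. This yields a sparse neighborhood even though no sparse fit is ever computed.

\begin{theorem}\label{thm:net}
Assume \eqref{eq:model} and \eqref{eq:kappa}, with $\mathcal I$ as above, and let $r_n\le1/10$. With probability at least $1-3p^{-2}$,
\begin{enumerate}[label=(\alph*)]
\item $|\hat\rho_{ij}-\rho^*_{ij}|\le5r_n$ for all distinct $i,j\in\mathcal I$;
\item for every $i\in\mathcal I$, the set $\hat{\mathcal N}_i$ contains only neighbors of $i$, and contains every $j\in[p_0]\setminus\{i\}$ with $|\rho^*_{ij}|\ge6r_n$.
\end{enumerate}
All the estimates together take $O_k(p^6n^3\log^3(np\bar\kappa))$ operations.
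\end{theorem}

\begin{corollary}\label{cor:net}
Suppose in addition that $\mathcal I$ is known, that every edge has an endpoint in $\mathcal I$, and that $|\rho^*_{ij}|\ge\rho_{\min}$ on all edges. If
\[
n\ \ge\ \rho_{\min}^{-2}\log^2(np)\exp\{C_k(\log\log p)^{k-1}\}
\]
for a suitable $C_k$, then the sets $\hat{\mathcal N}_i$, $i\in\mathcal I$, recover the graph exactly with probability at least $1-3p^{-2}$.
\end{corollary}

\begin{remark}
The corollary covers every Gaussian graphical model of maximum degree $k$, with $\mathcal I=[p]$. Any procedure for that class needs $n\gtrsim\rho_{\min}^{-2}\log p$ when $\rho_{\min}$ is small \cite{wang}.
\end{remark}

\section{Discussion}\label{sec:disc}
At fixed sparsity, collinearity forces neither a polynomial loss of accuracy nor a search over all supports. The quantity $\kappa_{\Omega^*}$, which multiplies the error bounds of ACCORD, can be moved out of the statistical guarantee and into a logarithmic factor in the running time.

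The results fall short of the ideal in three respects. First, for $k\ge3$ the factor $L$ is not polylogarithmic in $p$, although it is smaller than $\exp\{(\log p)^c\}$ for every $c>0$ and large $p$. The loss comes from applying Lemma~\ref{lem:cover} once per level. We do not know whether the rate $\sigma^2\log p/n$ is attainable with an exponent independent of $k$. Second, the constants and polynomial exponents are far too large for data of the size handled in \cite{accord}. Operations are counted in exact real arithmetic, and we report no numerical experiments. Third, Theorem~\ref{thm:reg} concerns in-sample error under Gaussian noise, and Theorem~\ref{thm:net} says nothing about an edge between two dense rows.

Theorem~\ref{thm:dict} involves no probabilistic assumption, and may be useful for other sparse estimation problems with coherent designs.

\clearpage
\appendix
\begin{center}{\Large Supplementary Materials}\end{center}

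\section{Proofs}\label{sec:proofs}
We use the following consequences of \eqref{eq:defs}:
\begin{equation}\label{eq:basic}
0\preceq\bR_v\preceq\bC_v^{-1},\qquad
\tr\bR_v\le\tr(\bC_v\bR_v)=d_v,\qquad
\bC_v\succeq\bM_z\ \text{ if }v<z .
\end{equation}
The last relation holds because every cell above $z$ is also above $v$.

\subsection{Proof of Theorem~\ref{thm:decomp}}
All subsets of $[k]$ below are nonempty. The cells above $z_A(x)$ are exactly the $z_B(x)$ with $B\supsetneq A$, so $\bC_A=\bI+\sum_{B\supsetneq A}\bPsi_B$. Define vectors by induction on $|A|$:
\[
u_{\{j\}}=w_ja_{x_j},\qquad
h_A=\sum_{B\subsetneq A}b_B\ \text{ and }\ u_A=\bPsi_Ah_A\quad(|A|\ge2),\qquad
b_A=\bC_A^{-1}u_A .
\]
Summing $u_A=\bC_Ab_A$ over $A$ gives
\[
\sum_Au_A=\sum_Ab_A+\sum_{|U|\ge2}\bPsi_Uh_U=\sum_Ab_A+\sum_{|U|\ge2}u_U ,
\]
and hence
\begin{equation}\label{eq:sum}
y=\sum_Ab_A .
\end{equation}

\emph{An energy identity.} By \eqref{eq:sum} and the definition of $h_U$,
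\[
\|y\|^2+\sum_{|U|\ge2}h_U^T\bPsi_Uh_U
=\sum_{A,B}b_A^T\Big(\bI+\sum_{U\supsetneq A,\ U\supsetneq B}\bPsi_U\Big)b_B .
\]
The matrix in parentheses is $\bC_B$ if $A\subseteq B$, and $\bM_{A\cup B}$ if $A$ and $B$ are incomparable. For fixed $B$, the terms with $A\subsetneq B$ add up to $h_B^Tu_B=h_B^T\bPsi_Bh_B$. The strictly nested pairs, in both orders, therefore contribute $2\sum_{|U|\ge2}h_U^T\bPsi_Uh_U$.

Put $e_{\{j\}}=w_j^2/\tau$, put $e_A=h_A^T\bPsi_Ah_A$ for $|A|\ge2$, and let $E_A=b_A^T\bC_Ab_A+e_A$. We obtain
\begin{equation}\label{eq:energy}
\|y\|^2+\frac{\|w\|^2}{\tau}=\sum_AE_A+\sum_{A,B\text{ incomparable}}b_A^T\bM_{A\cup B}b_B .
\end{equation}

\emph{Each piece is dominated by $\bR_A$.} We claim that
\begin{equation}\label{eq:dom}
b_Ab_A^T\preceq E_A\bR_A .
\end{equation}
Drop the subscript $A$. We have $uu^T\preceq e\bPsi$, directly at level one and by the Cauchy--Schwarz inequality at higher levels. For $g\in\R^n$, let $g_1=\bM^{-1}g$. Then $g^Tb=g_1^Tu+(\bPsi g_1)^Tb$, so
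\[
(g^Tb)^2\le(e+b^T\bC b)\,\big(g_1^T\bPsi g_1+g_1^T\bPsi\bC^{-1}\bPsi g_1\big).
\]
The last factor equals $g_1^T\bPsi\bC^{-1}\bM g_1=g^T\bM^{-1}\bPsi\bC^{-1}g=g^T\bR g$. This proves \eqref{eq:dom}.

\emph{Conclusion.} For incomparable $A$ and $B$, \eqref{eq:dom} and the absence of conflicts give
\[
(b_A^T\bM_{A\cup B}b_B)^2\le E_AE_B\tr(\bM_{A\cup B}\bR_A\bM_{A\cup B}\bR_B)\le4^{-k-1}E_AE_B .
\]
The last sum in \eqref{eq:energy} is thus at most $2^{-k-1}(\sum_A\sqrt{E_A})^2\le\frac12\sum_AE_A$ in absolute value. Since $\|w\|^2\le\tau\|y\|^2$, it follows that $\sum_AE_A\le4\|y\|^2$. By \eqref{eq:sum} and \eqref{eq:dom},
\[
\|y\|^4=\Big(\sum_Ay^Tb_A\Big)^2\le\Big(\sum_AE_A\Big)\Big(\sum_Ay^T\bR_Ay\Big)\le4\|y\|^2\sum_Ay^T\bR_Ay ,
\]
which proves the theorem. \qed

\subsection{Proof of Theorem~\ref{thm:balance}}
Write $\varphi_v=\log\det\bM_v-\log\det\bC_v$. Initially $\Phi\le kp\log(1+\tau)$, and $\Phi\ge0$ at all times. It suffices to show that an update at $z$ lowers $\Phi$ by at least $m_z/4\ge\alpha_k/4$. Such an update changes only $\varphi_z$ and the $\varphi_v$ with $v<z$.

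Consider the update $\bPsi_z\gets\bPsi_z+gg^T$. It raises $\varphi_z$ by $\log2$. For $v<z$ we have $g^T\bC_v^{-1}g\le1$ by \eqref{eq:basic}, so $\varphi_v$ changes by
\[
\log\frac{1+g^T\bM_v^{-1}g}{1+g^T\bC_v^{-1}g}\le-\frac{g^T\bR_vg}{1+g^T\bC_v^{-1}g}\le-\frac12g^T\bR_vg .
\]
The total change in $\Phi$ is less than $m_z(\log2-1)<-m_z/4$.

Now consider the update $\bPsi_z\gets\bPsi_z/2$ at a cell of level $h$. Here $h\ge2$, because a level-one matrix has rank at most one, so that $d_v\le1=s_1$. The term $\varphi_z$ changes by
\[
\log\det\big(\bI-\tfrac12\bPsi_z\bM_z^{-1}\big)\le-d_z/2<-s_h/2 .
\]
For $v<z$, the new $\bC_v$ dominates half of the old one. If $\lambda_i$ are the eigenvalues of $\bC_v^{-1}\bPsi_v$ before the update, then $\varphi_v$ rises by at most
\[
\sum_i\log\frac{1+2\lambda_i}{1+\lambda_i}\le\sum_i\frac{\lambda_i}{1+\lambda_i}=d_v .
\]
All cells of lower level satisfy \eqref{eq:dim}, and the cells of a given type below $z$ are disjoint subsets of $z$. Hence, by \eqref{eq:s},
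\[
\sum_{v<z}m_vd_v\le2^k|z|\,2^{(k+2)(h-2)}=m_zs_h/4 .
\]
So $\Phi$ falls by at least $m_zs_h/4\ge m_z/4$.

There are $O_k(p)$ cells, each with fewer than $2^k$ cells above it. All matrices in \eqref{eq:defs} and \eqref{eq:iso} can therefore be formed in $O_k(pn^3)$ operations. Symmetric Gaussian elimination tests \eqref{eq:iso} at one cell, and supplies $g$ if it fails, in $O(n^3)$ operations. \qed

\subsection{Proof of Theorem~\ref{thm:dict}}\label{sec:pf-dict}
By \eqref{eq:s} and \eqref{eq:weights}, $s_h=2^{k+2}s_{h-1}/\delta(\eta_h)$. Then \eqref{eq:deltabound} gives
\[
\log(2s_h)\le C_k\log\log p\cdot\log(2s_{h-1}).
\]
Since $s_1=1$, the bound on $L$ follows.

\subsubsection{Verifying the hypotheses of Lemma~\ref{lem:cover}}
Consider \eqref{eq:finger} in a balanced system. The cells of each of the two types are disjoint subsets of $z$, and $|z|\le kp$. Thus $\nu(V)\le1$ and $\nu_v\ge1/N$.

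Put $\bPi_v=\bG_z\bR_v\bG_z^T$. By \eqref{eq:basic} and \eqref{eq:dim},
\[
0\preceq\bPi_v\preceq\bI,\qquad\tr\bPi_v=\tr(\bM_z\bR_v)\le d_v\le s_{h-1}.
\]
So the $f_v$ have Frobenius norm at most one and nonnegative inner products. Also $m_v\ge\alpha_{h-1}|v|$ for $v\in V$, and \eqref{eq:iso} gives
\[
\sum_{v\in V}\nu_v\bPi_v\preceq\frac{\alpha_h}{\alpha_{h-1}}\bI=\delta(\eta_h)\bI .
\]
Therefore $\sum_{v'}\nu_{v'}\langle f_v,f_{v'}\rangle\le\delta(\eta_h)\tr(\bPi_v)/s_{h-1}\le\delta(\eta_h)$, as required.

A child is again a cell system. All partitions of types contained in $U$ are refined by one common partition, and the others are unchanged, so the nesting is preserved.

\subsubsection{Every tuple reaches a node without conflict}
Fix $x\in[p]^k$. At a node with which $x$ is compatible, let $\Xi=\sum_A\log_2|z_A(x)|\ge0$. At the root, $\Xi\le2^k\ell$.

Suppose that $x$ has a conflict at $(A,B)$, and let $U=A\cup B$ and $z=z_U(x)$. By \eqref{eq:conflict} and \eqref{eq:weights}, $\langle f_{z_A(x)},f_{z_B(x)}\rangle\ge\eta_{|U|}$. Lemma~\ref{lem:cover} gives a set $F\in\cF_{r,i}$ containing both cells. Every item $(j,x_j)$ with $j\in U$ is represented in $F$, so $x$ is compatible with the child $(A,B,r,i)$. Its new cell of type $U$ has size at most
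\[
\sum_{v\in F}|v|=2|z|\,\nu(F)\le2^{1-r}|z| .
\]
No cell grows, so $\Xi$ falls by at least $r-1\ge r/2$.

Along the path constructed in this way, the indices $r$ sum to at most $2^{k+1}\ell$. Algorithm~\ref{alg:dict} therefore creates each child on the path, and the path ends at a node where $x$ is compatible and has no conflict.

\subsubsection{Putting things together}
Given $w$, choose a tuple $x$ listing its support, padded with zero coefficients if necessary. At the node just found, Theorem~\ref{thm:decomp} gives a cell $v$ with $y^T\bR_vy\ge2^{-k-2}\|y\|^2$. If $\bR_v=\sum_ig_ig_i^T$ is the recorded factorization, then
\[
y^T\bR_vy=\sum_i\langle g_i,y\rangle^2\le\tr(\bR_v)\max_{u\in\cD}\langle u,y\rangle^2\le s_k\max_{u\in\cD}\langle u,y\rangle^2 .
\]
This proves the correlation bound.

It remains to count. A node has at most $4^k2^{\epsilon r}/Q$ children with a given index $r$. On every path, $2^{\epsilon\sum r}\le2^{\ell/2}=\sqrt N$. The number of nodes of depth $t$ is therefore at most $\sqrt N(4^k\ell/Q)^t=2^{-t}\sqrt N$, and there are at most $2\sqrt N$ nodes in all. Each has at most $2^{k-1}N$ cells, which gives the bound on $|\cD|$.

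At one node, balancing takes $O_k(p^2n^3s_k\log2\tau)$ operations by Theorem~\ref{thm:balance}. For a given $(A,B)$ the sets $V$ have total size at most $N$, so the coverings take $O_k(p^{3+\epsilon}n^2\log\ell)$ operations. Since $\epsilon\le1/16$ and $s_k=p^{o(1)}$, the total is $O_k(p^{3.6}n^3\log2\tau)$. All ties are broken by a fixed rule, so the algorithm is deterministic. \qed

\subsection{Proof of Theorem~\ref{thm:reg}}
We need two standard facts about $g\sim N(0,\bI_n)$. For $0<a<1$,
\begin{equation}\label{eq:chi}
\Pr\big(\big|\|g\|^2/n-1\big|>a\big)\le2e^{-na^2/8}
\end{equation}
\cite[Example 2.11]{wainwright}. For every fixed $b\in\R^n$ and $t>0$, Anderson's inequality \cite{anderson} gives
\begin{equation}\label{eq:anderson}
\Pr(\|b+g\|\le t)\le\Pr(\|g\|\le t).
\end{equation}
We also need the following lemma, proved in Section~\ref{sec:technical}.

\begin{lemma}[Accuracy of the inner loop]\label{lem:greedy}
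Fix $\bX$ and $\tilde Y$. Let $\mu=w_0\tilde Y+\sum_jw_ja_j$, where $w_0\in\R$, the vector $w=(w_1,\dots,w_p)$ is $k$-sparse, $\|w\|^2\le\tau$ and $\|\mu\|\le2\sqrt n$. Suppose that $\zeta\sim N(\mu,\varsigma^2\bI)$ with $0<\varsigma\le1$. Then, with probability at least $1-\varsigma^2p^{-5}$, the inner loop of Algorithm~\ref{alg:reg} ends with $\|m-\mu\|\le\Delta$.
\end{lemma}

For each integer power of two $c$, define
\[
q_c=\frac{c^2}{c^2+\sigma^2},\qquad
\mu_c=\frac{q_c}{c}(\xi+c\zeta)=\frac{q_c}{c}(\tilde Y-\bX\beta^*),\qquad\tilde Y=Y+c\zeta ,
\]
and let $m_c$ and $\hat q_c$ be the values that the algorithm would compute at this scale. The vector $\zeta-\mu_c$ is uncorrelated with $\xi+c\zeta$, hence independent of $\tilde Y$, and has distribution $N(0,(1-q_c)\bI)$. Since $q_c/c\le1/(2\sigma)$, \eqref{eq:K} shows that the coefficients of the $a_j$ in $\mu_c$ have norm at most $K\sqrt n=\sqrt\tau$. Conditioning on $\tilde Y$ and applying Lemma~\ref{lem:greedy},
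\[
\Pr\big(\|\mu_c\|\le2\sqrt n,\ \|m_c-\mu_c\|>\Delta\big)\le(1-q_c)p^{-5}\le(\sigma/c)^2p^{-5}.
\]
The sum of these bounds over all powers of two $c>\sigma/2$ is at most $6p^{-5}$.

Recall that $n\ge400\Delta^2$ and $\Delta^2\ge1280\log p$. By \eqref{eq:chi}, \eqref{eq:anderson} and the normal tail bound, each of the four events
\begin{equation}\label{eq:good}
\frac{\|\xi\|}{\sigma\sqrt n}\in[0.9,1.1],\quad
\frac{\|\zeta\|}{\sqrt n}\in[0.9,1.1],\quad
\|Y\|\ge0.9\sigma\sqrt n,\quad
|\langle\xi,\zeta\rangle|\le\sigma\Delta\|\zeta\|
\end{equation}
fails with probability at most $p^{-5}$. They imply $\|\mu_c\|\le\|\xi\|/(2\sigma)+\|\zeta\|\le2\sqrt n$ for every $c$. Thus, with probability at least $1-10p^{-5}\ge1-p^{-4}$, \eqref{eq:good} holds and $\|m_c-\mu_c\|\le\Delta$ for all $c>\sigma/2$. We work on this event. For such $c$,
\begin{equation}\label{eq:qhat}
|\hat q_c-q_c|\le\frac{\|m_c-\mu_c\|}{\|\zeta\|}+\frac{q_c}{c}\frac{|\langle\xi,\zeta\rangle|}{\|\zeta\|^2}\le\frac{2\Delta}{\sqrt n}\le0.1 .
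\end{equation}

By \eqref{eq:K} and \eqref{eq:good}, $3.6\sigma\le c_0\le16K\sigma$. The outer loop therefore includes a scale $c\in(\sigma/2,\sigma]$. There $0.2<q_c\le0.5$, so by \eqref{eq:qhat} the algorithm returns at that scale or earlier. At the scale $c$ where it returns, $q_c\le0.7$. Hence $\sigma/2<c\le2\sigma$, $q_c>0.2$ and $\hat q_c>0.1$. Since $\xi=c(\mu_c/q_c-\zeta)$,
\[
\|\hat\xi-\xi\|=\frac{c}{\hat q_c}\Big\|(m_c-\mu_c)+\frac{q_c-\hat q_c}{q_c}\mu_c\Big\|\le20\sigma(\Delta+20\Delta)=420\sigma\Delta .
\]
The prediction bound follows from \eqref{eq:Deltabound}.

Finally, $\varrho_T\le1<\Delta$, so the inner loop runs at most $T$ times. The algorithm thus builds $O(T\log K)$ dictionaries. Theorem~\ref{thm:dict} and $L=p^{o(1)}$ give the operation count. \qed

\subsection{Proof of Theorem~\ref{thm:net} and Corollary~\ref{cor:net}}
For $i\le p_0$, let $\varepsilon_i=\sum_j\omega^*_{ij}X_j$ and $\sigma_i=1/\omega^*_{ii}$. Under \eqref{eq:model}, $\varepsilon_i\sim N(0,\bI)$ is independent of the columns other than $X_i$. The coordinates of $\varepsilon_i$ and $\varepsilon_j$ form $n$ independent bivariate normal pairs with correlation $-\rho^*_{ij}$. Moreover,
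\begin{equation}\label{eq:nodewise}
X_i=-\sigma_i\sum_{j\ne i}\omega^*_{ij}X_j+\xi_i,\qquad\xi_i=\sigma_i\varepsilon_i .
\end{equation}

Fix $i\in\mathcal I$. Each probabilistic assertion below fails with probability at most $p^{-4}$. By \eqref{eq:kappa} and Markov's inequality, $\sum_{j\ne i}|\omega^*_{ij}|\|X_j\|\le K\sqrt n$. This is \eqref{eq:K} for the regression \eqref{eq:nodewise}, and it does not involve $X_i$. Apply Theorem~\ref{thm:reg} conditionally on the other columns, and use \eqref{eq:chi}, to obtain
\begin{equation}\label{eq:res}
\|\hat\xi_i-\xi_i\|\le r_n\sigma_i\sqrt n,\qquad\|\xi_i\|/(\sigma_i\sqrt n)\in[0.9,1.1].
\end{equation}
In particular, $\|\hat\xi_i\|/(\sigma_i\sqrt n)\in[0.8,1.2]$.

\emph{Part (a).} By \eqref{eq:res}, the unit vectors along $\hat\xi_i$ and $\varepsilon_i$ differ by at most $2r_n/0.9$. So $-\hat\rho_{ij}$ is within $4.5r_n$ of the cosine of the angle between $\varepsilon_i$ and $\varepsilon_j$. Apply \eqref{eq:chi} with $a=r_n/10$ to $\varepsilon_i$, $\varepsilon_j$ and the rescaled vectors $\varepsilon_i\pm\varepsilon_j$. By polarization, $|\langle\varepsilon_i,\varepsilon_j\rangle/n+\rho^*_{ij}|\le a$. The cosine is then within $2a/(1-a)\le0.3r_n$ of $-\rho^*_{ij}$, which proves (a).

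\emph{Part (b).} If $\theta^*_{ij}=0$, then \eqref{eq:nodewise} does not involve column $j$. Theorem~\ref{thm:reg} gives $\|\hat\xi_{i\setminus j}-\xi_i\|\le r_n\sigma_i\sqrt n$. Thus $\|\hat\xi_{i\setminus j}-\hat\xi_i\|\le2.5r_n\|\hat\xi_i\|$, and $j\notin\hat{\mathcal N}_i$.

Now let $|\rho^*_{ij}|\ge6r_n$. Write $\bX_{-j}$ for the columns other than $X_j$. By \eqref{eq:nodewise} for node $j$, the vector $X_j-\sigma_j\varepsilon_j$ is a function of $\bX_{-j}$. Since $\omega^*_{ij}\sigma_j=-\rho^*_{ij}$, so is $\xi_i+\sigma_i\rho^*_{ij}\varepsilon_j$. The estimate $\hat\xi_{i\setminus j}$ is a function of $\bX_{-j}$ and the algorithm's own noise, and $\varepsilon_j$ is independent of these. By \eqref{eq:anderson} and \eqref{eq:chi},
\[
\|\hat\xi_{i\setminus j}-\xi_i\|\ge0.9|\rho^*_{ij}|\sigma_i\sqrt n\ge5.4r_n\sigma_i\sqrt n .
\]
Hence $\|\hat\xi_{i\setminus j}-\hat\xi_i\|\ge4.4r_n\sigma_i\sqrt n>3r_n\|\hat\xi_i\|$, and $j\in\hat{\mathcal N}_i$. This step uses no sparsity of row $j$.

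We have used at most $3+2(p-1)\le3p$ events for each $i$, so the total failure probability is at most $3p^{-2}$. There are at most $p^2$ regressions, which gives the operation count. Under the hypothesis of Corollary~\ref{cor:net}, \eqref{eq:Deltabound} gives $r_n\le\rho_{\min}/10$, and the corollary follows from (b). \qed

\subsection{Proofs of technical lemmas}\label{sec:technical}
\begin{proof}[Proof of Lemma~\ref{lem:cover}]
Define
\[
\Lambda=8\ell^2Q,\quad
G=3(2\Lambda)^{1/\epsilon},\quad
t=\lceil\epsilon^{-1}\log_2\ell\rceil,\quad
\chi=(\eta/12)^{2t},\quad
\gamma=\frac{\chi}{8t},
\]
and
\begin{equation}\label{eq:delta}
\delta(\eta)=\frac{\chi}{2G}\Big(\frac{\gamma^3}{32\Lambda}\Big)^{2/\epsilon}.
\end{equation}
As $t$ and $\log\Lambda$ are $O_k(\log\log p)$, this satisfies \eqref{eq:deltabound}.

Call a pair of distinct elements an \emph{edge} if $\langle f_v,f_{v'}\rangle\ge\eta$. Let $\cE$ be any nonempty set of edges. Write $\mathrm e(F)$ for the fraction of $\cE$ contained in $F\subseteq V$. In Steps 1 and 2 we find disjoint nonempty sets $F_1,F_2,\dots$ with
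\begin{equation}\label{eq:star}
\sum_j\mathrm e(F_j)\,\nu(F_j)^{-\epsilon}\ge\Lambda .
\end{equation}

\emph{Step 1: reduction to one set.} Let $\pi_v=\nu_v+\deg_{\cE}(v)/|\cE|$, so that $\pi(V)\le3$. The set $H=\{v:\pi_v>G\nu_v\}$ has $\nu(H)\le3/G$. If $\mathrm e(H)\ge1/2$, then $H$ alone satisfies \eqref{eq:star}. Assume from now on that $\mathrm e(H)<1/2$.

We show that every $W\subseteq V$ with $\pi(V\setminus W)<1/4$ contains a nonempty set $F$ with
\begin{equation}\label{eq:dense}
\mathrm e(F)\ge4\Lambda\,\pi(F)^{1+\epsilon}.
\end{equation}
Removing such sets one after another, until their total $\pi$-weight is at least $1/4$, then gives \eqref{eq:star}, because $\nu\le\pi$.

\emph{Step 2: finding the set.} For $v,v'\in W$, let $P(v,v')=1/(|\cE|\pi_v)$ if $\{v,v'\}\in\cE$, and $P(v,v')=0$ otherwise. The matrix $P$ has row sums at most one and is self-adjoint on $L^2(W,\pi)$. We let it act on vector-valued functions as well. Let $g_v=f_v$ for $v\in W\setminus H$, and $g_v=0$ otherwise.

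At least a quarter of the edges in $\cE$ lie in $W$ and have an endpoint outside $H$. Since all inner products are nonnegative, $\langle f,Pg\rangle_\pi\ge\eta/4$. Both $\|f\|_\pi$ and $\|g\|_\pi$ are at most $\sqrt3$. Hence $\|Pg\|_\pi\ge\sqrt3\,\eta/12$ and $\|Pg\|_\pi/\|g\|_\pi\ge\eta/12$. By the Cauchy--Schwarz inequality, the ratios $\|P^{i+1}g\|_\pi/\|P^ig\|_\pi$ are nondecreasing in $i$. Therefore
\[
\langle g,P^{2t}g\rangle_\pi=\|P^tg\|_\pi^2\ge3\chi ,
\]
and some $v_0\in W$ has $\langle g_{v_0},(P^{2t}g)_{v_0}\rangle\ge\chi$.

Let $T_0=\{v\in W:\langle g_{v_0},g_v\rangle\ge\chi/2\}$. The inner products are at most one, so $P^{2t}1_{T_0}(v_0)\ge\chi/2$. The set $T_0$ avoids $H$. By Markov's inequality, the hypothesis of the lemma and \eqref{eq:delta},
\begin{equation}\label{eq:T0}
\pi(T_0)\le G\nu(T_0)\le\frac{2G\delta(\eta)}{\chi}=\Big(\frac{\gamma^3}{32\Lambda}\Big)^{2/\epsilon}<\frac12 .
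\end{equation}

Define $T_{i+1}=\{v\in W:P1_{T_i}(v)\ge\gamma\}$. Then $P1_{T_i}\le1_{T_{i+1}}+\gamma$, and so $P^{2t}1_{T_0}\le1_{T_{2t}}+\chi/4$. It follows that $v_0\in T_{2t}$. In particular, $T_0,\dots,T_{2t}$ are all nonempty. For $F^{(i)}=T_i\cup T_{i+1}$,
\[
\gamma\,\pi(T_{i+1})\le\langle1_{T_{i+1}},P1_{T_i}\rangle_\pi\le\min\{\pi(T_i),\ 2\,\mathrm e(F^{(i)})\}.
\]
The first term in the minimum gives $\pi(F^{(i)})\le2\pi(T_i)/\gamma$. Suppose that no $F^{(i)}$ with $i<2t$ satisfies \eqref{eq:dense}. Then the second term gives
\[
\pi(T_{i+1})\le32\Lambda\gamma^{-3}\,\pi(T_i)^{1+\epsilon}.
\]
By \eqref{eq:T0} and induction, $\pi(T_{i+1})\le\pi(T_i)^{1+\epsilon/2}$. Since $(1+\epsilon/2)^{2t}\ge2^{\epsilon t}\ge\ell$, we get $\pi(T_{2t})<2^{-\ell}=1/N$. This contradicts $\pi_{v_0}\ge1/N$. Hence some $F^{(i)}$ satisfies \eqref{eq:dense}, and \eqref{eq:star} is proved.

\emph{Step 3: covering all edges.} Group the sets in \eqref{eq:star} by the integer $r\in[0,\ell]$ for which $2^{-r-1}<\nu(F_j)\le2^{-r}$. There are at most $2\ell$ groups. For some $r$, the sets in group $r$ therefore contain a fraction at least $\Lambda2^{-\epsilon r}/(4\ell)$ of $\cE$.

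Start with $\cE$ equal to the set of all edges. Record such a group as a family with index $r$, delete the edges it contains, and repeat until no edge is left. There are at most $N^2$ edges, so the successive fractions sum to at most $\sum_{m\le N^2}1/m\le2\ell$. The number of families with index $r$ is thus at most $8\ell^22^{\epsilon r}/\Lambda=2^{\epsilon r}/Q$. This is less than one for $r\le1$, so (a) and (b) hold.

There are at most $N^\epsilon$ rounds, each of which finds at most $|V|$ sets. Finding one set takes $O(t|V|^2n^2)$ operations, the main cost being the computation of $P^{2t}g$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:greedy}]
Put $a=1/\sqrt{2L}$. We first show that, for any $m$ such that $y=\mu-m$ has $\|y\|\ge2$,
\begin{equation}\label{eq:corr}
\max_{u\in\cD(\tilde Y,m)}\langle u,y\rangle\ge a\|y\| .
\end{equation}
If $\|\bP y\|^2\ge\|y\|^2/2$, one of the at most two basis vectors, with a suitable sign, has inner product at least $\|y\|/2\ge a\|y\|$ with $y$. Otherwise $(\bI-\bP)y=\sum_jw_j(\bI-\bP)a_j$ has squared norm at least $\|y\|^2/2\ge1$. Theorem~\ref{thm:dict} then gives a dictionary vector $u$ with $\langle(\bI-\bP)u,y\rangle^2\ge\|y\|^2/(2L)$. This proves \eqref{eq:corr}.

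The dictionaries and step lengths are deterministic. After $t$ steps, $m$ therefore lies in a set of at most $D^t$ points that does not depend on $\zeta$. The loop makes at most $T$ steps, so every direction it could examine lies in a fixed symmetric set of at most $D^{T+1}$ vectors of norm at most one. The probability that one of them has $|\langle u,\zeta-\mu\rangle|>\lambda$ is at most
\[
D^{T+1}e^{-\lambda^2/(2\varsigma^2)}\le\varsigma^2D^{T+1}e^{-\lambda^2/2}=\varsigma^2p^{-5}.
\]
Here we used $e^{-x/\varsigma^2}\le\varsigma^2e^{-x}$ for $x\ge1$ and $\varsigma\le1$. Suppose that this event does not occur.

We show by induction that $\|\mu-m\|\le\varrho_t$ at the start of step $t$. This holds for $t=0$. Write $\varrho=\varrho_t>\Delta\ge8$, and let $b=a\varrho/2$ be the step length. If $\|y\|\ge2$, then by \eqref{eq:corr} some candidate has squared distance from $\mu$ at most
\[
\|y\|^2-2ab\|y\|+b^2\le(1-3a^2/4)\varrho^2 ,
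\]
since the left side is convex in $\|y\|\in[0,\varrho]$. If $\|y\|<2$, the candidate $m$ itself satisfies the same bound.

For a candidate $m'=m+bu$, the difference $\|\zeta-m'\|^2-\|\mu-m'\|^2$ equals $-2b\langle u,\zeta-\mu\rangle$ plus a term that does not depend on $u$. The chosen candidate therefore has squared distance from $\mu$ at most
\[
(1-3a^2/4)\varrho^2+4b\lambda\le(1-a^2/2)\varrho^2=\varrho_{t+1}^2 ,
\]
where we used $\varrho>\Delta=8\lambda/a$. The loop stops when $\varrho_t\le\Delta$, which completes the proof.
\end{proof}

\section{Comparison of guarantees for graphical model selection}
Table~\ref{tab:comp} lists guarantees for exact recovery of a Gaussian graph of fixed maximum degree $k$, without covariates. Factors depending only on $k$ are suppressed. The CHORD entry also holds in the setting of Corollary~\ref{cor:net}, which allows covariates and dense rows.

\begin{table}[h]
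\centering\footnotesize
\begin{tabular}{llll}
\toprule
Method & Further assumptions & Sample size & Time in $p$\\
\midrule
ACCORD \cite{accord} & irrepresentability$^\dagger$ & $\rho_{\min}^{-2}\log p$ & $p^2$ per iteration\\
HybridMB \cite{kkmm} & walk-summability & $\rho_{\min}^{-4}\log p$ & $p^{O(1)}$\\
Subset search \cite{misra,kkmm} & none & $\rho_{\min}^{-2}\log p$ & $p^{k+1}$\\
CHORD & a known bound $\bar\kappa$ $^\ddagger$ & $\rho_{\min}^{-2}\log^2(np)\,e^{C_k(\log\log p)^{k-1}}$ & $p^{6+o(1)}$\\
\bottomrule
\end{tabular}
\caption{Guarantees at fixed degree. $\dagger$: the variances, $\kappa_{\Omega^*}$ and the other conditioning constants of \cite{accord} are held fixed. $\ddagger$: the bound in \eqref{eq:kappa} affects only the running time, through a factor $\log^3(np\bar\kappa)$.}
\label{tab:comp}
\end{table}

\end{document}
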